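# Superlinear convergence of an active set Newton method for state-constrained elliptic control problems with a smooth contact set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We formulate an active set Newton method for the distributed control of a semilinear elliptic equation under a pointwise upper bound on the state. The constraint is neither regularized nor discretized. Each iteration solves one linear system and updates the active set by a pointwise test. For smooth data and any prescribed $q\in(1,2)$, we prove that the controls converge locally in $L^2$ with Q-order $q$. The local minimizer is assumed to have a smoothly bounded contact set and to satisfy strict complementarity and the no-gap second order sufficient condition. The initial active set must be a smooth inner approximation of the contact set, and we construct one from any sufficiently accurate initial control. We also prove that the hypotheses persist under small smooth perturbations of the target.

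**Key words.** active set method, Newton method, optimal control, pointwise state constraints, second order optimality conditions, free boundary

**MSC codes.** 49K20, 49M15, 35R35

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded domain with Lipschitz boundary $\Gamma$. We study a Newton method for the problem

$$\text{(P)}\qquad \min_{u\in L^2(\Omega)}\ \int_\Omega L(x,y_u(x))\,dx+\frac\kappa2\|u\|^2_{L^2(\Omega)}\quad\text{subject to } y_u\le\psi \text{ in }\bar\Omega,$$

where $\kappa>0$ and $y_u$ solves the elliptic equation $Ay+f(x,y)=u$ in $\Omega$, $y=0$ on $\Gamma$.

When the bound is imposed on the control, the primal-dual active set strategy is a semismooth Newton method in function space [12]. Casas [7] proved its superlinear convergence for nonconvex problems under strict complementarity and the no-gap second order condition; see [9] for the SQP method. His argument rests on a projection formula for the optimal control. No such formula is available for (P), whose multiplier is a measure [6]. The active set strategy is then applied after discretization [4], and its iteration counts are observed to grow geometrically under uniform mesh refinement [18]. The usual remedy is a Moreau–Yosida or Lavrentiev regularization [13, 15, 16]. This yields superlinear convergence to the solution of each regularized problem, but not to the solution of (P). The works closest to ours are those of Hintermüller and Ring [14] and Frey [10], who regard the optimality system as a free boundary problem and move the interface by level set and shape calculus techniques. We are not aware of a proof of superlinear convergence in function space for these methods, or for any other method that solves (P) with one linear system per iteration.

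Our purpose is to prove the counterpart for (P) of the theorem in [7], under the additional hypothesis that the contact set is smoothly bounded. Let $u_\psi=A\psi+f(\cdot,\psi)$. After a Newton step with the constraint $y=\psi$ on a set $\mathbb A_j$, we put

$$\mathbb A_{j+1}=\mathbb A_j\cup\{x:\ y_{j+1}(x)>\psi(x)\ \text{ and }\ u_{j+1}(x)\le u_\psi(x)-\tau_{j+1}\},\qquad \tau_{j+1}=\tau_j^q. \tag{1.1}$$

For smooth data, $1<q<2$ and a suitable initialization near the local minimizer $\bar u$, we obtain

$$\|u_{j+1}-\bar u\|_{L^2(\Omega)}\le C\|u_j-\bar u\|^q_{L^2(\Omega)}.$$

Thus an accuracy $\varepsilon$ for the unregularized problem costs $O(\log\log\varepsilon^{-1})$ linear solves.

A one-dimensional model with $Ay=-y''$ explains (1.1). Near the end $t=0$ of a contact interval, the gap between $\psi$ and the optimal state behaves like $\max\{t,0\}^3$. If contact is imposed only for $t\le-\delta$, the gap becomes approximately $(t+\delta)^2(t-2\delta)$. The constraint is violated up to $t=2\delta$, so activating all violated points doubles the error. However, the second derivative of this cubic, which corresponds to $u-u_\psi$, is $6t$. It vanishes at the correct point for every $\delta$.

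In several dimensions, locating the interface through second derivatives of the state loses regularity. The margins $\tau_j$ keep consecutive interfaces apart, and interior elliptic estimates then recover the lost derivatives. The proof follows the scheme of Nash and Moser [17], although the iteration contains no smoothing operator.

Section 2 contains the hypotheses, the method and its convergence analysis. In section 3 we show that the hypotheses are stable, that they are compatible with every smooth shape of the contact set, and that the method also applies to the obstacle problem for a plate. The elliptic estimates for one Newton step are proved in the appendix.

## 2. An active set Newton method to solve (P)

We first describe the structure of a local minimizer. Then we formulate the method and study one iteration. The third part is devoted to convergence.

### 2.1. Analysis of (P)

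Let $Ay=-\sum_{i,k}\partial_{x_k}(a_{ik}\partial_{x_i}y)+a_0y$, and write $a[e]=\sum_{i,k}a_{ik}e_ie_k$ for $e\in\mathbb R^n$. Subscripts $y$ on $f$ and $L$ denote partial derivatives. The following assumption holds throughout.

**(A)** $a_{ik},a_0,\psi\in C^\infty(\bar\Omega)$ and $f,L\in C^\infty(\bar\Omega\times\mathbb R)$. Moreover, $a[e]\ge\Lambda|e|^2$ for some $\Lambda>0$, $a_0\ge0$, $f_y\ge0$, and $\psi>0$ on $\Gamma$.

The space $Y=\{y\in H^1_0(\Omega):Ay\in L^2(\Omega)\}$ is a Hilbert space with norm $\|y\|_Y=\|Ay\|_{L^2(\Omega)}$. It is embedded compactly in $C(\bar\Omega)$ and continuously in $H^2_{\rm loc}(\Omega)$ [11, Chapter 8], and it contains the compactly supported $H^2$ functions. The mapping $F(y)=Ay+f(\cdot,y)$ is a homeomorphism of $Y$ onto $L^2(\Omega)$, Lipschitz on bounded sets [21, Chapter 4]. Hence (P) amounts to minimizing

$$J(y)=\int_\Omega \Big(L(x,y)+\frac\kappa2F(y)^2\Big)dx\qquad\text{over } y\in Y,\ y\le\psi .$$

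With $F'(y)z=Az+f_y(\cdot,y)z$, we have

$$J'(y)z=\int_\Omega\big(L_y(x,y)z+\kappa F(y)F'(y)z\big)\,dx, \tag{2.1}$$

$$J''(y)(v,z)=\int_\Omega\big([L_{yy}(x,y)+\kappa F(y)f_{yy}(x,y)]vz+\kappa F'(y)v\,F'(y)z\big)\,dx. \tag{2.2}$$

For a compact, possibly empty, set $\mathbb A\subset\Omega$ we define

$$Y_{\mathbb A}=\{z\in Y:z=0\text{ on }\mathbb A\},\qquad |v|_{\mathbb A}=\|v\|_{L^\infty(\Omega\setminus\mathbb A)}+\|Av\|_{L^2(\Omega\setminus\mathbb A)}.$$

If $z\in Y_{\mathbb A}$, the integrands in (2.1) and (2.2) vanish a.e. on $\mathbb A$. Consequently,

$$|[J''(y_1)-J''(y_2)](v,z)|\le C|y_1-y_2|_{\mathbb A}\,|v|_{\mathbb A}\,\|z\|_Y\qquad\forall v\in Y,\ z\in Y_{\mathbb A}, \tag{2.3}$$

where $C$ depends only on the data and on a bound for $|y_1|_{\mathbb A}$ and $|y_2|_{\mathbb A}$.

As distributions, $J'(y)$ and $J''(y)(v,\cdot)$ equal $\mathcal E(y)$ and $\mathcal E'(y)v$, where

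$$\mathcal E(y)=L_y(\cdot,y)+\kappa[A^*+f_y(\cdot,y)]F(y)=\kappa A^*Ay+\mathcal G(y). \tag{2.4}$$

Here $\mathcal G(y)$ is a smooth function of $(x,y,\nabla y,\nabla^2y)$. For $k\ge2$ and $n\le 3$, the space $H^k$ is stable under smooth compositions and acts on $H^{k-2}$ by multiplication. Thus $\mathcal G(y)$ and $\mathcal G'(y)v$ are bounded in $H^{k-2}$ when $y$ and $v$ are bounded in $H^k$. We set

$$\lambda=-\mathcal E(\psi),\qquad \sigma_y=F(y)-u_\psi .$$

We will use the classical local regularity theorem for the Dirichlet problem in the following form; see [1, sections 6 and 9] and [2, section 15].

**(E)** *Let $U'\Subset U$ be bounded open sets and $k\ge4$. Let $G=U$, or $G=\{x\in U:\phi(x)>0\}$ with $\phi\in C^k(\bar U)$ and $|\nabla\phi|\ge1$. Let $\mathcal L$ be the sum of a uniformly strongly elliptic fourth order operator with smooth coefficients and a second order operator with coefficients in $C^{k-4}(\bar G)$. If $z\in H^2(G)$, $z$ and $\nabla z$ vanish on $U\cap\partial G$, and $\mathcal Lz\in H^{k-4}(G)$, then*

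$$\|z\|_{H^k(G\cap U')}\le C\big(\|\mathcal Lz\|_{H^{k-4}(G)}+\|z\|_{L^2(G)}\big). \tag{2.5}$$

*The constant depends only on $U$, $U'$, $k$, the ellipticity constant, and bounds for the coefficients and for $\|\nabla\phi\|_{C^{k-1}}$.*

We also need two identities. Let $\mathbb A\subset\Omega$ be the closure of an open set with $C^4$ boundary and outer unit normal $\mathbf n$. Suppose that $y\in Y$ equals $\psi$ on $\mathbb A$ and that, near $\partial\mathbb A$, it is $C^4$ up to $\partial\mathbb A$ from outside. Values on $\partial\mathbb A$ will always be limits from outside. Since $y-\psi$ and its gradient vanish on $\partial\mathbb A$, its Hessian there is a multiple of $\mathbf n\otimes\mathbf n$. Computing $\sigma_y$, we find

$$\nabla^2(y-\psi)=-\frac{\sigma_y}{a[\mathbf n]}\,\mathbf n\otimes\mathbf n\quad\text{on }\partial\mathbb A. \tag{2.6}$$

If, in addition, $J'(y)z=0$ for all $z\in Y$ vanishing near $\mathbb A$, then Green's formula gives

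$$J'(y)z=-\int_{\mathbb A}\lambda z\,dx+\kappa\int_{\partial\mathbb A}\big(\sigma_y\,\partial_{\mathbf n_A}z-z\,\partial_{\mathbf n_{A^*}}\sigma_y\big)\,dS\qquad\forall z\in Y, \tag{2.7}$$

with the usual conormal derivatives. When $\sigma_y=0$ on $\partial\mathbb A$, this becomes

$$J'(y)z=-\int z\,d\mu,\qquad \mu=\lambda\,dx|_{\mathbb A}+\kappa\,a[\mathbf n]\,\partial_{\mathbf n}\sigma_y\,dS|_{\partial\mathbb A}. \tag{2.8}$$

This form of the multiplier is known from Bergounioux and Kunisch [5].

From now on, $\bar u$ is a local minimizer of (P) in $L^2(\Omega)$, with state $\bar y$, contact set $\bar{\mathbb A}=\{\bar y=\psi\}$, and critical cone

$$C_{\bar y}=\{v\in Y: v\le0\text{ on }\bar{\mathbb A},\ J'(\bar y)v=0\}.$$

We assume the following.

**(H1)** $\bar{\mathbb A}$ is the closure of a nonempty open set, not necessarily connected, with $C^\infty$ boundary $\Sigma$.

**(H2)** $\lambda>0$ on $\bar{\mathbb A}$.

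**(H3)** $J''(\bar y)v^2>0$ for all $v\in C_{\bar y}\setminus\{0\}$.

By (2.8), **(H2)** is a strict complementarity condition. The function $\lambda$ depends only on the data. For instance, $\lambda=y_d-\psi$ if $A=-\Delta$, $f=0$, $L=\frac12(y-y_d)^2$, and $\psi$ is constant.

Let $d$ be the signed distance to $\Sigma$, negative inside $\bar{\mathbb A}$, and let $\nu$ be the outer normal on $\Sigma$. Near $\Sigma$ we use the coordinates $x=\xi+t\nu(\xi)$, where $\xi\in\Sigma$ and $t=d(x)$.

**Theorem 2.1.** *There is a function $\tilde y\in Y\cap C^\infty(\Omega)$ that equals $\bar y$ outside $\bar{\mathbb A}$. Near $\Sigma$ we have $\psi-\tilde y=b\,t^3$ with a smooth function $b$, and*

$$b>0,\qquad \sigma_{\tilde y}=0,\qquad \partial_t\sigma_{\tilde y}=6\,a[\nu]\,b\qquad\text{on }\Sigma. \tag{2.9}$$

*Moreover, $\bar y$ satisfies (2.8) with a measure $\bar\mu\ge0$ whose support is $\bar{\mathbb A}$, and $C_{\bar y}=Y_{\bar{\mathbb A}}$.*

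*Proof.* If $z\in Y$ vanishes near $\bar{\mathbb A}$, then $\pm z$ are feasible directions and $J'(\bar y)z=0$. Hence $\kappa A^*A\bar y=-\mathcal G(\bar y)$ in $\Omega\setminus\bar{\mathbb A}$. Repeated application of **(E)** to $\bar y-\psi$ shows that $\bar y$ is smooth in this set and up to $\Sigma$. We let $\tilde y$ be a smooth extension to $\bar{\mathbb A}$.

Since $J'(\bar y)z\ge0$ for $z\le0$, the distribution $J'(\bar y)$ is a measure. This is compatible with (2.7) only if $\sigma_{\tilde y}=0$ on $\Sigma$. By (2.6), $\psi-\tilde y=bt^3$ with $b$ smooth, and $b\ge0$ for $t\ge0$. It follows that $\sigma_{\tilde y}=6a[\nu]bt+O(t^2)$.

Suppose that $b(\xi)=0$ for some $\xi\in\Sigma$. Then $\nabla b(\xi)=\beta\nu(\xi)$ with $\beta\ge0$, and

$$(\psi-\tilde y)(x)=\beta\,[(x-\xi)\cdot\nu(\xi)]^4+O(|x-\xi|^5).$$

This gives $0=\mathcal E(\tilde y)(\xi)=-\lambda(\xi)-24\kappa\beta\, a[\nu]^2<0$, a contradiction. Thus (2.9) holds. The last assertions follow from (2.8), (2.9) and **(H2)**. ∎

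The next result adapts [7, Theorem 2.3] and its proof.

**Theorem 2.2.** *There exist $\alpha,r,\rho>0$ such that*

$$J''(y)z^2\ge\alpha\|z\|_Y^2\qquad\forall z\in Y_{\mathbb A} \tag{2.10}$$

*whenever $\mathbb A\subset\Omega$ is compact, $\{d\le-r\}\subset\mathbb A$, and $|y-\bar y|_{\mathbb A}\le\rho$.*

*Proof.* By (2.3), it suffices to consider $y=\bar y$. If the assertion fails, there are $z_k$ with $\|z_k\|_Y=1$, $z_k=0$ on $\{d\le-1/k\}$, and $\limsup J''(\bar y)z_k^2\le0$. A subsequence converges weakly in $Y$, and uniformly, to some $z\in Y_{\bar{\mathbb A}}$. By (2.2), the form $J''(\bar y)v^2-\kappa\|v\|_Y^2$ is weakly sequentially continuous. Hence $J''(\bar y)z^2\le0$, and **(H3)** gives $z=0$. But then $J''(\bar y)z_k^2\to\kappa>0$, a contradiction. ∎

*Remark 2.3.* Condition **(H3)** has no gap. The functions vanishing near $\bar{\mathbb A}$ are dense in $Y_{\bar{\mathbb A}}$, so $J''(\bar y)v^2\ge0$ on $C_{\bar y}$ is necessary for optimality.

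Conversely, suppose that $y\le\psi$ has contact set $\mathbb A$, that it satisfies (2.8) with $\mu\ge0$ and $\operatorname{supp}\mu=\mathbb A$, and that $J''(y)v^2>0$ on $Y_{\mathbb A}\setminus\{0\}$. Then $y$ is a strict local minimizer; cf. [8]. Indeed, let $y_k\to y$ be feasible, with $y_k\ne y$ and $J(y_k)\le J(y)$. The normalized differences $z_k$ satisfy $z_k\le0$ on $\mathbb A$ and $J'(y)z_k\ge0$. Taylor's formula gives $J'(y)z_k\to0$ and $\limsup J''(y)z_k^2\le0$. Their weak limits therefore belong to $Y_{\mathbb A}$, and the preceding proof yields a contradiction.

We decrease $r\le1$ so that the coordinates $(\xi,t)$ are valid on $\{|d|\le4r\}\subset\Omega$ and, for some $c_0>0$,

$$\partial_t\sigma_{\tilde y}\ge2c_0\ \text{ and }\ \partial_t^3(\psi-\tilde y)\ge2c_0\ \text{ on }\{|d|\le4r\},\qquad \lambda\ge2c_0\ \text{ on }\{d\le4r\}. \tag{2.11}$$

We also fix $\chi\in C^\infty(\bar\Omega)$ with $\chi=0$ on $\{d\le r\}$ and $\chi=1$ on $\{d\ge2r\}$.

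### 2.2. An active set Newton method

Given $y\in Y$ and a compact set $\mathbb A\subset\Omega$, the Newton iterate $y^+=\mathcal S(y,\mathbb A)\in Y$ is defined by

$$y^+=\psi\ \text{ on }\mathbb A,\qquad J'(y)z+J''(y)(y^+-y,z)=0\quad\forall z\in Y_{\mathbb A}. \tag{2.12}$$

For a smoothly bounded set $\mathbb A$, this is the weak form of the linear state-adjoint system

$$\begin{cases}Ay^++f+f_y\,(y^+-y)=-\varphi/\kappa&\text{in }\Omega\setminus\mathbb A,\\ A^*\varphi+f_y\,\varphi=L_y+[L_{yy}+\kappa F(y)f_{yy}](y^+-y)&\text{in }\Omega\setminus\mathbb A,\\ y^+=\psi,\ \ \nabla y^+=\nabla\psi\ \text{ on }\partial\mathbb A,\qquad y^+=\varphi=0&\text{on }\Gamma,\end{cases}$$

where $f$, $L$ and their derivatives are evaluated at $(x,y(x))$.

Suppose that $\{d\le-r\}\subset\mathbb A\subset\{d\le r\}$ and $|y-\bar y|_{\mathbb A}\le\rho$. By (2.10), the Lax–Milgram theorem applies to $y^+-(1-\chi)\psi\in Y_{\mathbb A}$. Hence (2.12) has a unique solution, and $\|y^+\|_Y\le C$. By **(E)**, $y^+\in H^4_{\rm loc}(\Omega\setminus\mathbb A)$, so $F(y^+)$ is continuous in $\Omega\setminus\mathbb A$ and the pointwise test below is meaningful.

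> **Algorithm 1.** Active set Newton method for (P).
>
> *Initialize.* Choose $q\in(1,2)$, $\tau_0\in(0,1)$, $m\in\mathbb N$, a compact set $\mathbb A_0\subset\Omega$, and $y_{-m}\in Y$. Compute $y_{i+1}=\mathcal S(y_i,\mathbb A_0)$ for $i=-m,\dots,-1$. Set $j=0$.
>
> **repeat**
> 1. Compute $y_{j+1}=\mathcal S(y_j,\mathbb A_j)$ and $u_{j+1}=F(y_{j+1})$.
> 2. Set $\tau_{j+1}=\tau_j^q$.
> 3. Set $\mathbb A_{j+1}=\mathbb A_j\cup\{x:\ y_{j+1}(x)>\psi(x),\ u_{j+1}(x)\le u_\psi(x)-\tau_{j+1}\}$.
> 4. Set $j=j+1$.
>
> **until** convergence

The $m$ preliminary steps only serve to gain regularity. For a linear-quadratic problem $\mathcal S(y,\mathbb A)$ does not depend on $y$, and they can be omitted.

For the analysis we describe active sets as graphs over $\Sigma$. Given $\theta\in C^1(\Sigma)$ with $|\theta|\le r/2$, and $3r/4\le R\le4r$, let

$$\mathbb A_\theta=\{d\le-r\}\cup\{-r\le t\le\theta(\xi)\},\qquad D_\theta^R=\{\theta(\xi)<t<R\}.$$

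For $\theta$ bounded in $C^1(\Sigma)$, the sets $D^R_\theta$ are uniformly Lipschitz. The constants in their embedding, trace and interpolation inequalities are therefore independent of $\theta$ and $R$. We write $C^k(D)$ for $C^k(\bar D)$ and introduce a low order norm, a high order norm and a residual:

$$\mathcal N_R(y,\theta)=\|\theta\|_{C^4(\Sigma)}+\|y-\tilde y\|_{C^4(D^R_\theta)}+|y-\bar y|_{\mathbb A_\theta},$$

$$\mathcal H_{l,R}(y,\theta)=\|\theta\|_{C^l(\Sigma)}+\|y\|_{C^{l+2}(D_\theta^R)},$$

$$\operatorname{res}(y,\theta)=\sup_{z\in Y_{\mathbb A_\theta},\,\|z\|_Y\le1}|J'(y)z|+\max_{\partial\mathbb A_\theta}\big(|y-\psi|+|\nabla(y-\psi)|\big).$$

By (2.11), we can decrease $\rho\le r/4$ so that $\mathcal N_r(y,\theta)\le\rho$ implies

$$y<\psi\ \text{ on }\{d\ge r\},\qquad \partial_t\sigma_y\ge c_0\ \text{ and }\ \partial_t^3(\psi-y)\ge c_0\ \text{ in }D^r_\theta. \tag{2.13}$$

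For use in section 3, Lemmas 2.4 and 2.5 and Theorem 2.6 allow $L$ to be replaced by $L(x,y)-g(x)y$, where $g\in C^\infty(\bar\Omega)$ and $|g|\le c_0$. The objects $\bar y$, $\tilde y$ and $\Sigma$ remain those of the unperturbed problem. This replacement leaves $F$ and $J''$ unchanged, and it turns $\lambda$ into $\lambda+g$, which is still positive on $\{d\le4r\}$. Constants written $C_l$ may depend on $l$ and on a bound for $\|g\|_{C^l(\Omega)}$.

**Lemma 2.4.** *Let $r\le R\le3r$, $\mathcal N_R(y,\theta)\le\rho$, and $y^+=\mathcal S(y,\mathbb A_\theta)$.*

(i) *The correction $v=y^+-y$ satisfies*

$$\|v\|_{L^2(\Omega\setminus\mathbb A_\theta)}+\|\chi v\|_Y\le C\operatorname{res}(y,\theta). \tag{2.14}$$

(ii) *Let $l\ge8$, $h>0$, $R-4h\ge r$, and $\mathcal H_{l,R}(y,\theta)\le h^{1-l}$. Then $y^+$ is of class $C^{l+2}$ in the open set $D^R_\theta$ and of class $C^{l-2}$ up to $\partial\mathbb A_\theta$. For $x\in D_\theta^{R-4h}$,*

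$$|\nabla^ky^+(x)|\le\begin{cases}C_l\,h^{-k}&\text{if }k\le l-2,\\ C_l\,h^{-k}\operatorname{dist}(x,\mathbb A_\theta)^{-4}&\text{if }k\le l+2.\end{cases} \tag{2.15}$$

The proof is in the appendix. What matters in (2.15) is that the exponent $4$ does not depend on $l$. We next study the update of the active set.

**Lemma 2.5.** *After a further decrease of $\rho$, the following holds for every $M\ge1$, $q\in(1,2)$, and all sufficiently small $\tau>0$. Assume that $\mathcal N_r(y,\theta)\le\rho$, $y=\psi$ on $\mathbb A_\theta$, and*

$$\frac{\tau}{2M}\le-\sigma_y\le2M\tau\quad\text{on }\partial\mathbb A_\theta .$$

*Then $\mathbb A_\theta\cup\{y>\psi,\ \sigma_y\le-\tau^q\}=\mathbb A_{\theta^+}$ for a function $\theta^+$ bounded in $C^1(\Sigma)$. We have $\sigma_y=-\tau^q$ on $\partial\mathbb A_{\theta^+}$ and*

$$c\tau\le\theta^+-\theta\le C\tau,\qquad |\nabla^k(y-\psi)|\le C\tau^{3-k}\ \text{ in }\mathbb A_{\theta^+}\setminus\mathbb A_\theta,\quad k=0,1,2. \tag{2.16}$$

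*If $l\ge2$ and $y$ is of class $C^{l+2}$ in the open set $D^r_\theta$, then*

$$\|\theta^+\|_{C^l(\Sigma)}\le C_l\big(1+\|y\|_{C^{l+2}(D^r_{\theta^+})}\big). \tag{2.17}$$

*The constants may depend on $M$.*

*Proof.* Fix $\xi\in\Sigma$ and put $w=-\sigma_y(\xi,\theta(\xi))$. For small $\tau$ we have $\tau^q\le w/2$. Since $c_0\le\partial_t\sigma_y\le C$ in $D_\theta^r$, the equation $\sigma_y(\xi,t)=-\tau^q$ has exactly one solution $t=\theta^+(\xi)$ in $(\theta(\xi),r)$. It satisfies the first estimate in (2.16), and the implicit function theorem bounds $\theta^+$ in $C^1(\Sigma)$. By (2.6), $|\nabla^2(y-\psi)|\le C\tau$ on $\partial\mathbb A_\theta$. The third derivatives of $y$ are bounded, so integration in $t$ gives the second estimate in (2.16).

By (2.13), the set $\{y>\psi\}$ is contained in $D^r_\theta$. There, $\sigma_y\le-\tau^q$ is equivalent to $t\le\theta^+(\xi)$. To identify the new set, it remains to show that $z(t)=(y-\psi)(\xi,t)$ is positive for $\theta(\xi)<t\le\theta^+(\xi)$.

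Write $a=a[\nu](\xi)$ and $b=b(\xi)$, and let $\omega$ stand for quantities of size $O(\rho+M\tau)$. We have $z(\theta)=z'(\theta)=0$. From (2.6) and (2.9), we obtain on this interval

$$z''(\theta)=w\Big(\frac1a+\omega\Big),\qquad z'''=-6b+\omega,\qquad \partial_t\sigma_y=6ab+\omega .$$

The last relation gives $\theta^+-\theta\le w/(6ab+\omega)$. Hence Taylor's formula yields

$$\frac{z(t)}{(t-\theta)^2}\ge w\Big(\frac1{2a}-\frac1{6a}+\omega\Big)>0$$

if $\rho$ and $M\tau$ are small.

To prove (2.17), define $\eta\in(0,1]$ by $\eta^{1-l}=1+\|y\|_{C^{l+2}(D^r_{\theta^+})}$. Interpolation with the $C^3$ bound for $y$ gives $\|\sigma_y\|_{C^k(D^r_{\theta^+})}\le C_l\eta^{1-k}$ for $1\le k\le l$. In a chart of $\Sigma$, put $\Theta(\xi)=(\xi,\theta^+(\xi))$ and differentiate the identity $\sigma_y\circ\Theta=-\tau^q$ a total of $k\ge2$ times. This expresses $\partial_t\sigma_y\,\nabla^k\theta^+$ as a sum of terms

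$$\nabla^i\sigma_y(\nabla^{k_1}\Theta,\dots,\nabla^{k_i}\Theta),\qquad i\ge2,\quad k_1+\dots+k_i=k,\quad k_1,\dots,k_i\ge1 .$$

By induction on $k$, each term is bounded by $C_l\eta^{1-i}\eta^{i-k}$. Thus $|\nabla^k\theta^+|\le C_l\eta^{1-k}$ for $1\le k\le l$, which is (2.17). ∎

### 2.3. Superlinear convergence

Given $q\in(1,2)$, we fix numbers $p,\gamma,\epsilon$ and an even integer $s$, depending only on $q$, such that

$$\max\Big\{1,\frac3{2q}\Big\}<p<\gamma<\frac2q,\qquad \epsilon=\frac{\gamma-p}{12},\qquad \epsilon\,[q(s-1)-s-2]>4. \tag{2.18}$$

These conditions imply $q\epsilon<1/24$, $\epsilon(s-2)>4>\gamma$, and $s>98$. We put

$$m=\frac s2+1,\qquad h_j=\tau_j^\epsilon,\qquad R_j=2r+8h_j .$$

The iterates will be shown to satisfy $\mathbb A_j=\mathbb A_{\theta_j}$ and

- **(I1)** $\mathcal N_{R_j}(y_j,\theta_j)\le2\tau_0^{1/2}-\tau_j^{1/2}$;
- **(I2)** $\mathcal H_{s,R_j}(y_j,\theta_j)\le h_j^{1-s}$;
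- **(I3)** $\operatorname{res}(y_j,\theta_j)\le\tau_j^\gamma$;
- **(I4)** $\tau_j/M\le-\sigma_{y_j}\le M\tau_j$ on $\partial\mathbb A_j$.

**Theorem 2.6.** *For every $M\ge1$ there are $\tau_*,c,C>0$ with the following property. Suppose that $\|g\|_{C^s(\Omega)}\le c_0$, $\tau_0\le\tau_*$, $\mathbb A_0=\mathbb A_{\theta_0}$, and **(I1)**–**(I4)** hold for $j=0$. Then the loop of Algorithm 1 is well defined, $\mathbb A_j=\mathbb A_{\theta_j}$, and **(I1)**–**(I4)** hold for all $j$. There are $\theta_\infty\in C^4(\Sigma)$ and $y_\infty\in Y$ such that*

$$c\tau_j\le\theta_\infty-\theta_j\le C\tau_j,\qquad c\tau_j^{3/2}\le\|u_{j+1}-F(y_\infty)\|_{L^2(\Omega)}\le C\tau_j^{3/2}\qquad\forall j\ge0. \tag{2.19}$$

*The limit $y_\infty$ is feasible, has contact set $\mathbb A_{\theta_\infty}$, and satisfies (2.8) with a nonnegative measure whose support is this set. Finally, $\|y_\infty-\bar y\|_Y\le C\tau_0^{1/2}$.*

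*Proof.* All constants are independent of $j$ and $\tau_0$. We take $\tau_*$ so small that $2\tau_0^{1/2}\le\rho$, $R_0\le3r$ and $h_{j+1}\le h_j/2$, and we decrease it finitely many times below. In the first two steps we assume **(I1)**–**(I4)** for $j$ and prove them for $j+1$.

*Step 1. Estimate of $v_j=y_{j+1}-y_j$.* Let $D=D_{\theta_j}^{R_j-4h_j}$, and note that $R_j-4h_j\ge R_{j+1}>2r$. By (2.14) and **(I3)**, $\|v_j\|_{L^2(D)}\le C\tau_j^\gamma$. Using (2.15) for $y_{j+1}$, and interpolating between **(I1)** and **(I2)** for $y_j$, we get $\|v_j\|_{H^{s-2}(D)}\le Ch_j^{2-s}$. Therefore

$$\|v_j\|_{C^4(D)}\le C\|v_j\|_{H^6(D)}\le C\tau_j^{\gamma(1-\frac6{s-2})}h_j^{-6}\le C\tau_j^{\gamma-12\epsilon}.$$

Together with the bound for $\chi v_j$ in (2.14), this gives

$$\|v_j\|_{C^4(D)}+|v_j|_{\mathbb A_j}\le C\tau_j^p. \tag{2.20}$$

Since $p>1$, the pair $(y_{j+1},\theta_j)$ satisfies the assumptions of Lemma 2.5 with $\tau=\tau_j$. Hence $\mathbb A_{j+1}=\mathbb A_{\theta_{j+1}}$, and **(I4)** holds for $j+1$.

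*Step 2. Proof of **(I1)**–**(I3)** for $j+1$.* By (2.16), the points outside $\mathbb A_{j+1}$ are at distance at least $c\tau_j$ from $\mathbb A_j$. Thus (2.15) and (2.17) show that, for any $l\ge8$, $h>0$ and $r+4h\le R\le R_j$,

$$\mathcal H_{l,R}(y_j,\theta_j)\le h^{1-l}\quad\Longrightarrow\quad\mathcal H_{l,R-4h}(y_{j+1},\theta_{j+1})\le C_l\,h^{-l-2}\tau_j^{-4}. \tag{2.21}$$

Take $l=s$, $h=h_j$ and $R=R_j$. By (2.18), the right-hand side is

$$C_s\tau_j^{-\epsilon(s+2)-4}\le\tau_j^{-q\epsilon(s-1)}=h_{j+1}^{1-s},$$

which proves **(I2)**. Interpolation now gives

$$\|\theta_{j+1}-\theta_j\|_{C^4(\Sigma)}\le C\tau_j^{1-4/s}h_{j+1}^{-4}\le C\tau_j^{3/4}.$$

By this estimate, (2.20), and the inclusion $\mathbb A_j\subset\mathbb A_{j+1}$, the left-hand side of **(I1)** increases by at most $C\tau_j^{3/4}\le\tau_j^{1/2}-\tau_{j+1}^{1/2}$. This proves **(I1)**.

For $z\in Y_{\mathbb A_{j+1}}\subset Y_{\mathbb A_j}$, we infer from (2.12), (2.3) and (2.20) that

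$$|J'(y_{j+1})z|=\Big|\int_0^1[J''(y_j+\vartheta v_j)-J''(y_j)](v_j,z)\,d\vartheta\Big|\le C\tau_j^{2p}\|z\|_Y .$$

Using (2.16) for the boundary term, we get $\operatorname{res}(y_{j+1},\theta_{j+1})\le C\tau_j^2\le\tau_{j+1}^\gamma$, because $q\gamma<2$. The induction is complete.

*Step 3. Proof of (2.19).* The sequence $\theta_j$ converges in $C^4(\Sigma)$ to some $\theta_\infty$. Summing (2.16) gives the first part of (2.19).

The function $v_{j+1}$ vanishes on $\mathbb A_j$. On the strip $S_j=\mathbb A_{j+1}\setminus\mathbb A_j$, whose measure is at most $C\tau_j$, it equals $\psi-y_{j+1}$. So $|Av_{j+1}|\le C\tau_j$ there by (2.16). Outside $\mathbb A_{j+1}$ we use (2.20) and $pq>3/2$. Altogether, $\|v_{j+1}\|_Y\le C\tau_j^{3/2}$. Hence $y_j$ converges to some $y_\infty$ in $Y$, with $\|y_{j+1}-y_\infty\|_Y\le C\tau_j^{3/2}$. This gives the upper bound for the controls.

On $S_j$ we have $y_\infty=\psi$, and so $u_{j+1}-F(y_\infty)=\sigma_{y_{j+1}}$. This function is uniformly Lipschitz in $t$ and does not exceed $-\tau_j/(2M)$ on $\partial\mathbb A_j$. Its modulus is therefore at least $\tau_j/(4M)$ on a substrip of width $c\tau_j$. This gives the lower bound.

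*Step 4. Properties of the limit.* Put $\mathbb A_\infty=\mathbb A_{\theta_\infty}$. By continuity, $y_\infty=\psi$ on $\mathbb A_\infty$. By (2.20), $y_j\to y_\infty$ in $C^4(D^{2r}_{\theta_\infty})$, and **(I1)** gives $\mathcal N_{2r}(y_\infty,\theta_\infty)\le2\tau_0^{1/2}$. From **(I3)** we obtain $J'(y_\infty)=0$ on $Y_{\mathbb A_\infty}$. From **(I1)**, **(I4)** and (2.19) we obtain $|\sigma_{y_j}|\le C\tau_j$ on $\partial\mathbb A_\infty$. Thus $\sigma_{y_\infty}=0$ there.

By (2.6), $\psi-y_\infty$ vanishes on $\partial\mathbb A_\infty$ together with its first and second derivatives. Then (2.13) implies that $y_\infty<\psi$ outside $\mathbb A_\infty$. Formula (2.8) applies, and both densities in it are positive by (2.11) and (2.13).

Finally, $|y_\infty-\bar y|_{\mathbb A_\infty}\le2\tau_0^{1/2}$. On $\mathbb A_\infty$ we have $|A(y_\infty-\bar y)|=|A(\psi-\bar y)|\le C\max\{d,0\}\le C\tau_0^{1/2}$. The last assertion follows. ∎

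We now return to $g=0$ and prove the main result.

**Theorem 2.7.** *Assume **(A)**, and let $\bar u$ be a local minimizer of (P) satisfying **(H1)**–**(H3)**. Let $q\in(1,2)$, let $m=m(q)$ be as above, and let $K\ge1$. There are $\tau_*,c,C>0$ with the following property. If $\tau_0\le\tau_*$, $\mathbb A_0=\mathbb A_{\theta_0}$, and*

$$\|y_{-m}-\bar y\|_Y\le\tau_0,\qquad \frac{\tau_0}K\le-\theta_0\le K\tau_0,\qquad\|\theta_0\|_{C^{2m+2}(\Sigma)}\le K, \tag{2.22}$$

*then Algorithm 1 is well defined and, for all $j\ge0$,*

$$\{d\le-C\tau_j\}\subset\mathbb A_j\subset\{d\le-c\tau_j\},\qquad c\tau_j^{3/2}\le\|u_{j+1}-\bar u\|_{L^2(\Omega)}\le C\tau_j^{3/2}. \tag{2.23}$$

*In particular, $u_j\to\bar u$ in $L^2(\Omega)$ and*

$$\|u_{j+1}-\bar u\|_{L^2(\Omega)}\le C\|u_j-\bar u\|_{L^2(\Omega)}^q\qquad\forall j\ge1. \tag{2.24}$$

*Proof. Step 1. Error of the preliminary iterates.* Let $\|y-\bar y\|_Y\le\tau_0$ and $e=\mathcal S(y,\mathbb A_0)-\bar y$. Since $\mathbb A_0\subset\bar{\mathbb A}$, we have $e\in Y_{\mathbb A_0}$. From (2.10), (2.12), (2.3) and Theorem 2.1,

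$$\alpha\|e\|_Y^2\le-J'(y)e-J''(y)(\bar y-y,e)\le\int e\,d\bar\mu+C\tau_0^2\|e\|_Y .$$

The function $e$ vanishes on $\{d\le-K\tau_0\}$. Integrating twice in $t$, we get for a.e. $\xi$

$$|e(\xi,t)|\le C\tau_0^{3/2}\|\partial_t^2e(\xi,\cdot)\|_{L^2(-r,0)},\qquad -K\tau_0\le t\le0 .$$

By (2.8), it follows that $\int|e|\,d\bar\mu\le C\tau_0^{3/2}\|e\|_Y$. Hence $\|e\|_Y\le C\tau_0^{3/2}\le\tau_0$. By induction, $\|y_i-\bar y\|_Y\le C\tau_0^{3/2}$ for $-m<i\le0$.

*Step 2. Verification of **(I1)**–**(I4)** for $j=0$.* Outside $\mathbb A_0$, the preliminary iterates satisfy

$$\kappa A^*Ay_{i+1}=-\mathcal G(y_i)-\mathcal G'(y_i)(y_{i+1}-y_i).$$

We claim that for $0\le k\le m$ and every $R\in[3r,4r)$, the functions $y_{k-m},\dots,y_0$ are bounded in $H^{2k+2}(D^R_{\theta_0})$, uniformly in $\tau_0$. This is clear for $k=0$. If it holds for some $k<m$, the right-hand side above is bounded in $H^{2k}$ for $i\ge k-m$. Then **(E)**, applied to $y_{i+1}-\psi$, and (2.22) give the claim for $k+1$.

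As $2m+2=s+4$, the function $y_0$ is bounded in $H^{s+4}(D^{3r}_{\theta_0})\subset C^{s+2}(D^{3r}_{\theta_0})$. This proves **(I2)** for small $\tau_0$. Step 1 and Theorem 2.1 give $\|y_0-\tilde y\|_{L^2(D^{3r}_{\theta_0})}\le C\tau_0^{3/2}$. By interpolation,

$$\|y_0-\tilde y\|_{C^4(D^{3r}_{\theta_0})}\le C\tau_0^{5/4},\qquad\|\theta_0\|_{C^4(\Sigma)}\le C\tau_0^{3/4}.$$

These bounds and Step 1 give **(I1)**. With (2.9), (2.11) and (2.22), they also give **(I4)** for a constant $M$ depending on $K$ but not on $\tau_0$. Since $y_0=\psi$ on $\mathbb A_0$, (2.12) and (2.3) yield $\operatorname{res}(y_0,\theta_0)\le C\|y_0-y_{-1}\|_Y^2\le C\tau_0^3$. Thus **(I3)** holds, and Theorem 2.6 applies.

*Step 3. Identification of the limit.* Both $y_\infty$ and $\bar y$ are feasible and satisfy (2.8) with nonnegative measures supported on their contact sets. Hence

$$[J'(y_\infty)-J'(\bar y)](y_\infty-\bar y)\le0 .$$

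Their difference vanishes on $\{d\le-r\}$ and has norm at most $C\tau_0^{1/2}$. For small $\tau_0$, (2.10) shows that the left-hand side is at least $\alpha\|y_\infty-\bar y\|_Y^2$. Therefore $y_\infty=\bar y$ and $\theta_\infty=0$. Now (2.23) follows from (2.19), and (2.24) follows from (2.23) and $\tau_j=\tau_{j-1}^q$. ∎

A set satisfying (2.22) can be computed without knowing $\Sigma$. Let $\omega_0$ be a standard mollifier scaled to the ball of radius $\tau_0/4$. Given an initial control $u$, define

$$y_{-m}=y_u,\qquad \mathbb B=\{y_u\ge\psi-\tau_0^{6m+6}\},\qquad \mathbb A_0=\{\omega_0*\operatorname{dist}(\cdot,\mathbb R^n\setminus\mathbb B)\ge\tau_0\}. \tag{2.25}$$

**Corollary 2.8.** *Assume **(A)** and **(H1)**–**(H3)**, and let $q\in(1,2)$ and $m=m(q)$. For every sufficiently small $\tau_0>0$ there is a neighborhood of $\bar u$ in $L^2(\Omega)$ such that, for every $u$ in it, Algorithm 1 initialized by (2.25) is well defined and satisfies (2.23) and (2.24).*

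*Proof.* Choose the neighborhood so that $\|y_u-\bar y\|_Y\le\tau_0$ and $|y_u-\bar y|\le\tau_0^{6m+6}$. The cubic growth in Theorem 2.1 gives $\bar{\mathbb A}\subset\mathbb B\subset\{d\le C\tau_0^{2m+2}\}$. Hence $\operatorname{dist}(\cdot,\mathbb R^n\setminus\mathbb B)$ differs from $\max\{-d,0\}$ by at most $C\tau_0^{2m+2}$.

The convolution $\phi$ in (2.25) thus satisfies $|\phi-\max\{-d,0\}|\le\tau_0/3$. On the strip $\{-2\tau_0\le d\le-\tau_0/2\}$, it is bounded in $C^{2m+2}$ independently of $\tau_0$, and $|\nabla\phi+\nabla d|\le C\tau_0$. By the implicit function theorem, $\mathbb A_0=\mathbb A_{\theta_0}$, where $\theta_0$ satisfies (2.22) with $K$ independent of $\tau_0$. Theorem 2.7 applies. ∎

*Remark 2.9.* These results are local, and neither $m$ nor the size of the neighborhood has been optimized. The algorithm never removes a point from the active set, so $\mathbb A_0$ must lie in $\bar{\mathbb A}$. The analysis does not cover discretization errors, additional control constraints, or contact sets with singular or lower-dimensional parts. For the regularity of free boundaries in fourth order obstacle problems, see [3].

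## 3. Some problems to which Algorithm 1 applies

Hypothesis **(H1)** has no analogue in [7]. We show here that it does not confine the theory to exceptional data.

### 3.1. Stability of the hypotheses

Let $(\mathrm P_g)$ be the problem obtained by replacing $L$ with $L(x,y)-g(x)y$. For $L=\frac12(y-y_d)^2$, this amounts to replacing the target $y_d$ with $y_d+g$. Stability of smooth free boundaries was proved by Schaeffer [20] for membranes and by Pozzolini and Léger [19] for plates, using the Nash–Moser theorem. For (P) it follows from the analysis of Algorithm 1.

**Theorem 3.1.** *Assume **(A)**, and let $\bar u$ be a local minimizer of (P) satisfying **(H1)**–**(H3)**. Let $s$ be the integer in (2.18) for $q=3/2$. For every $\varepsilon>0$ there is $\delta>0$ such that, if $g\in C^\infty(\bar\Omega)$ and $\|g\|_{C^s(\Omega)}\le\delta$, then $(\mathrm P_g)$ has a strict local minimizer $u_g$ that satisfies **(H1)**–**(H3)** and $\|u_g-\bar u\|_{L^2(\Omega)}\le\varepsilon$.*

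*Proof. Step 1. Construction of the minimizer.* Take $\tau_0$ small, $\delta=\tau_0^2$, $y_0=\tilde y$, and $\theta_0=-\tau_0$. Conditions **(I1)**, **(I2)** and **(I4)** for $j=0$ follow from Theorem 2.1. For $z\in Y_{\mathbb A_{\theta_0}}$, the derivative of the perturbed functional at $\tilde y$ is

$$\int_{\{-\tau_0<d<0\}}\mathcal E(\tilde y)z\,dx-\int_\Omega gz\,dx,$$

where $\mathcal E$ is the unperturbed operator. Since $|\mathcal E(\tilde y)|\le C|d|$ and $\psi-\tilde y=bt^3$, the residual is $O(\tau_0^2)$. Thus **(I3)** holds as well.

Theorem 2.6 provides $y_\infty$ and $\theta_\infty$ with $\|y_\infty-\bar y\|_Y\le C\tau_0^{1/2}$. Condition **(H2)** holds by (2.11). The critical cone is $Y_{\mathbb A_{\theta_\infty}}$, so **(H3)** holds by (2.10). By Remark 2.3, $u_g=F(y_\infty)$ is a strict local minimizer. It lies within distance $\varepsilon$ of $\bar u$ if $\tau_0$ is small.

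*Step 2. $\theta_\infty\in C^\infty(\Sigma)$.* Fix $l\ge14$, and assume without loss of generality that $C_l\ge2^l$ in (2.21). Since $y_0$ and $\theta_0$ are smooth, there is $\eta_0\in(0,r/8]$ with $\mathcal H_{l,2r}(y_0,\theta_0)\le\eta_0^{1-l}$. Define $\eta_j$ recursively by

$$\eta_{j+1}^{l-1}=\eta_j^{l+2}\tau_j^4/C_l .$$

Then $\eta_{j+1}\le\eta_j/2$. By (2.21) and induction, $\mathcal H_{l,r+8\eta_j}(y_j,\theta_j)\le\eta_j^{1-l}$ for all $j$. The numbers $\beta_j=\log\eta_j/\log\tau_j$ satisfy

$$\tfrac32(l-1)\beta_{j+1}=(l+2)\beta_j+4+o(1).$$

Hence $(l-1)\beta_j\to8(l-1)/(l-7)<16$, and $\|\theta_j\|_{C^l(\Sigma)}\le\tau_j^{-16}$ for large $j$. Interpolating with (2.16), we obtain for large $j$ and $k\le l$

$$\|\theta_{j+1}-\theta_j\|_{C^k(\Sigma)}\le C\tau_j^{1-25k/l}.$$

Given $k$, we choose $l>25k$. The right-hand side is then summable, so $\theta_\infty\in C^k(\Sigma)$. This proves **(H1)**. ∎

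### 3.2. Tracking problems with a prescribed contact set

Let $L=\frac12(y-y_d)^2$ and $f(\cdot,0)=0$. Let $\mathbb K\subset\Omega$ be the closure of any nonempty smoothly bounded open set, and let $d$ now be the signed distance to $\partial\mathbb K$. We construct a target for which $\mathbb K$ is the contact set.

Choose a function $w$ that vanishes on $\mathbb K$, is smooth and positive on $\bar\Omega\setminus\mathbb K$, equals $\psi$ near $\Gamma$, and equals $d^3-\beta d^4$ for small $d>0$. Put

$$\bar y=\psi-w,\qquad T(y)=y+\kappa[A^*+f_y(\cdot,y)]F(y).$$

The limit of $T(\bar y)-T(\psi)$ on $\partial\mathbb K$ from outside is $\kappa\,(24\beta\,a[\nu]^2-A^*A(d^3))$. It is positive for a sufficiently large $\beta$, independent of $\kappa$. Hence there is $y_d\in C^\infty(\bar\Omega)$ with $y_d=T(\bar y)$ outside $\mathbb K$ and $\lambda=y_d-T(\psi)>0$ on $\mathbb K$.

For this target, $\bar y$ satisfies (2.8) with positive densities. By (2.2), **(H3)** holds if $\kappa\|F(\bar y)f_{yy}(\cdot,\bar y)\|_{L^\infty(\Omega)}\le1$. This is true for every $\kappa$ if the state equation is linear, and for all small $\kappa$ otherwise. In these cases, Remark 2.3 shows that $F(\bar y)$ is a local minimizer satisfying **(H1)**–**(H3)**. By Theorem 3.1, the targets that admit a local minimizer satisfying these hypotheses then form a nonempty open subset of $C^\infty(\bar\Omega)$.

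### 3.3. The obstacle problem for a clamped plate

Given a load $w\in C^\infty(\bar\Omega)$ and $\psi$ as in **(A)**, consider

$$\min\Big\{\int_\Omega\big(\tfrac12(\Delta y)^2-wy\big)\,dx:\ y\in H^2_0(\Omega),\ y\le\psi\Big\}.$$

This is the functional $J$ with $A=-\Delta$, $f=0$, $\kappa=1$ and $L=-wy$, restricted to the closed subspace $H_0^2(\Omega)$ of $Y$. This subspace contains the compactly supported $H^2$ functions. The surjectivity of $F$ was used only to pass between controls and states, so the arguments of section 2 apply with $H_0^2(\Omega)$ in place of $Y$.

Condition **(H3)** is automatic, and **(H2)** reads $w>\Delta^2\psi$ on the contact set. Under **(H1)**, **(H2)** and (2.22) with $\tau_0$ small, Algorithm 1 converges in $H^2_0(\Omega)$ with Q-order $q$. Each iteration solves one linear plate problem and activates the points where $y_{j+1}>\psi$ and $\Delta(y_{j+1}-\psi)\ge\tau_{j+1}$.

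## Appendix A. Proof of Lemma 2.4

We write $\mathbb A=\mathbb A_\theta$ and $\phi=t-\theta(\xi)$. In $\{|d|<4r\}$, the complement of $\mathbb A$ is $\{\phi>0\}$, and $|\nabla\phi|\ge\partial_t\phi=1$.

*Proof of* (i). We argue by duality. Given $w_0,w_1$ in the unit ball of $L^2(\Omega)$, set

$$\ell(z)=\int_{\Omega\setminus\mathbb A}w_0z\,dx+\int_\Omega w_1A(\chi z)\,dx .$$

By (2.10), there is $\zeta\in Y_{\mathbb A}$ with $\|\zeta\|_Y\le C$ and $J''(y)(z,\zeta)=\ell(z)$ for all $z\in Y_{\mathbb A}$. It solves $\mathcal E'(y)\zeta=w_0$ in $D_\theta^r$. By **(E)** with $k=4$, it is bounded in $H^4(D_\theta^{3r/4})$. Hence $\eta=F'(y)\zeta$ and $\nabla\eta$ have bounded traces in $L^2(\partial\mathbb A)$.

Let $\chi_1$ be a smooth cutoff that equals $1$ on $\{d\le r/2\}$ and is supported in $\{d<3r/4\}$. Then $(1-\chi_1)v\in Y_{\mathbb A}$, and Green's formula gives

$$J''(y)(v,\zeta)-\ell(v)=J''(y)(\chi_1v,\zeta)-\ell(\chi_1v)=\kappa\int_{\partial\mathbb A}\big(\eta\,\partial_{\mathbf n_A}v-v\,\partial_{\mathbf n_{A^*}}\eta\big)\,dS .$$

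By (2.12), $J''(y)(v,\zeta)=-J'(y)\zeta$. On $\partial\mathbb A$ we have $v=\psi-y$ and $\nabla v=\nabla(\psi-y)$. Thus $|\ell(v)|\le C\operatorname{res}(y,\theta)$. Taking the supremum over $w_0$ and $w_1$ proves (2.14).

*Proof of* (ii). Constants may now depend on $l$ and on $\|g\|_{C^l(\Omega)}$. Interpolation between the bounds for $\mathcal N_R$ and $\mathcal H_{l,R}$ gives

$$\|\theta\|_{C^k(\Sigma)}+\|y\|_{C^{k+2}(D^R_\theta)}\le Ch^{1-k},\qquad1\le k\le l. \tag{A.1}$$

The function $z=y^+-\psi$ is uniformly bounded, vanishes with its gradient on $\partial\mathbb A$, and solves

$$\kappa A^*Az+\mathcal G'(y)z=-\kappa A^*A\psi-\mathcal G(y)-\mathcal G'(y)(\psi-y)\quad\text{in }D^R_\theta. \tag{A.2}$$

The coefficients and the right-hand side are smooth functions of $(x,y,\nabla y,\nabla^2y)$. By (A.1), their derivatives of order $k\le l$ are bounded by $Ch^{-k}$. The asserted regularity follows from **(E)**, with $k=l$ at the boundary and $k=l+4$ in the interior.

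Let $x_0\in D_\theta^{R-2h}$. For $|x|<2$, put

$$\hat z(x)=z(x_0+hx),\qquad\hat\phi(x)=h^{-1}\phi(x_0+hx).$$

After multiplication by $h^4$, (A.2) becomes a uniformly elliptic equation $\hat{\mathcal L}\hat z=\hat w$ in $G=\{|x|<2,\ \hat\phi>0\}$. Its coefficients and right-hand side are bounded in $C^l$. Moreover, $|\nabla\hat\phi|\ge1$, and $\nabla\hat\phi$ is bounded in $C^{l-1}$ by (A.1). By **(E)**, $\hat z$ is bounded in $H^l(G\cap\{|x|<1\})$. This set contains a cone of fixed size with vertex $0$. The Sobolev embedding on the cone gives $|\nabla^k\hat z(0)|\le C$ for $k\le l-2$. This proves the first estimate in (2.15), on the larger set $D_\theta^{R-2h}$.

Now let $x_0\in D_\theta^{R-4h}$ and $\delta=\min\{1,\operatorname{dist}(x_0,\mathbb A)/h\}$. By the estimate just proved, $\hat z$ is bounded in $C^{l-2}$ on the ball $B=\{|x|<\delta\}$. Let $P$ be its Taylor polynomial of degree $l-3$ at $0$. Then $|\hat z-P|\le C\delta^{l-2}$ in $B$. The function $\hat{\mathcal L}(\hat z-P)=\hat w-\hat{\mathcal L}P$ is bounded in $C^l(B)$, and its derivatives of order at most $l-7$ vanish at $0$. Since $\delta\le1$, it follows that

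$$|\nabla^k\hat{\mathcal L}(\hat z-P)|\le C\delta^{l-6-k}\quad\text{in }B,\qquad 0\le k\le l .$$

Consequently, $Z(x)=\delta^{2-l}(\hat z-P)(\delta x)$ is bounded in the unit ball and solves there a uniformly elliptic equation whose coefficients and right-hand side are bounded in $C^l$. The interior case of **(E)** with $k=l+4$ and the Sobolev embedding give $|\nabla^kZ(0)|\le C$ for $k\le l+2$. Therefore

$$|\nabla^k\hat z(0)|\le C\delta^{l-2-k}\le C\delta^{-4},\qquad l-2\le k\le l+2 .$$

Since $\delta\ge c\operatorname{dist}(x_0,\mathbb A)$, the second estimate in (2.15) follows on returning to the original variable. ∎
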